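# Estimating Joint Causal Effects with Latent Variables: The Price of Observing Only the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions are often judged by a single response, while the other variables are recorded only in observational data. We ask how many response-only samples are needed to estimate the effects of all joint interventions, or to find the best one, when latent confounders may make these effects unidentifiable. We consider $n$ variables with at most $k$ values each, a binary response, and an exactly known positive observational distribution.

We define a graphical *width* $w$ and show that, for every known causal graph, $\tilde O(n^{w+2}k^{3w}/\varepsilon^2)$ samples estimate all effects within $\varepsilon$. If the graph is only known to lie in a candidate set, the bound is multiplied by the size of that set. We also prove a lower bound for every graph. On graphs where each variable has an observed cause of its own, which is the usual encoding of soft interventions, it has order $k^{w/2}/\varepsilon^2$ for $w\ge1$ and large $k$. A family of such graphs therefore has sample complexity polynomial in $n$, $k$ and $1/\varepsilon$ if and only if its width is bounded. A parallel dichotomy holds for finding the best intervention.

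Finally, we construct sparse Markov equivalent graphs on binary variables in which one latent confounder forces $2^{\Omega(n)}$ response-only samples, although $O(\log n)$ fully observed samples suffice. All bounds concern samples, and our methods may take exponential time.

## 1 Introduction

A biologist may have expression profiles of many unperturbed cells, yet be able to measure only growth after perturbing a few genes. She would like to predict growth under every combination of perturbations and to pick the best combination. There are too many combinations to try, and hidden common causes prevent her from reading the answers off the observational data.

Wang and Zhou [1], building on Wang et al. [2], formulated this setting with latent confounders. They showed how interventional data on the response can select a generalized back-door set. Their guarantee concerns one intervened variable at a time, presumes that such a set exists, and uses exact interventional distributions. It leaves open the question behind the setting: *when can a small amount of response-only data replace exhaustive experimentation?*

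If all variables are observed under intervention, small in-degree and small districts (sets linked by latent confounders) are enough [3], because each district can be learned separately. We show that this fails for a response-only learner. Latent confounders can tie many small districts together, so that an experiment on any one of them erases the signal from all of them. The districts that can be tied together are those in a common *block*, a strongly connected component of the graph when bidirected edges are traversed both ways.

Our results are as follows.

1. **Costs add across blocks (Thm. 5).** The number of samples is exponential only in the width, which measures the unidentifiable part of a single block. We assume neither faithfulness nor identifiability.
2. **Costs multiply within a block (Thm. 6).** In every graph, the unidentifiable districts of a block can be made to act as one combination lock that is invisible in the observational distribution.
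3. **The two bounds give a dichotomy (Thm. 7).** When each variable has a cause of its own, their exponents agree up to an absolute constant factor.
4. **Not knowing the graph can cost exponentially many samples (Thm. 8).** One latent confounder suffices for this, under positivity and faithfulness, even if every effect is identifiable given the graph.

Proofs and related work are in the appendices.

## 2 Preliminary

Let $\mathbf V=\{X_1,\dots,X_{n-1},Y\}$. Each $X_i$ takes $k\ge2$ values. The response $Y$ is binary and has no children.

A *causal graph* $G$ has directed and bidirected edges and no directed cycle. Two variables may be joined by edges of both kinds, so $G$ records whether a directed edge is *pure* in the sense of [1]. A *model on $G$* has independent exogenous variables, one for each vertex and one for each bidirected edge. Each $V$ is a function $f_V$ of its parents and of the exogenous variables touching it. We write $P$ for the observational distribution.

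For $\mathbf S\subseteq\mathbf V$, $G[\mathbf S]$ is the induced subgraph. The set $\mathrm{Pa}(\mathbf S)$ contains all parents of members of $\mathbf S$, and may meet $\mathbf S$. We call $\mathbf S$ *c-connected* if the bidirected edges of $G[\mathbf S]$ connect it. The *districts* of a set are its maximal c-connected subsets.

For a joint value $\mathbf v$, let $Q[\mathbf S](\mathbf v)$ be the probability that every $f_V$ with $V\in\mathbf S$ returns its value in $\mathbf v$ when its parents are given their values in $\mathbf v$. This is the law of $\mathbf S$ when everything else is set. It depends only on the values of $\mathbf S\cup\mathrm{Pa}(\mathbf S)$. If no bidirected edge joins the disjoint sets $\mathbf S$ and $\mathbf S'$, independence gives

$$Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S'].\tag{1}$$

**Definition 1** (Hedged set; cf. [6]). A c-connected set $\mathbf S$ is *hedged* if there is a c-connected $\mathbf F\supsetneq\mathbf S$ such that every member of $\mathbf F$ has a directed path to $\mathbf S$ in $G[\mathbf F]$.

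**Proposition 1** (Tian and Pearl [4]; see also [5]). *If a c-connected set $\mathbf S$ is not hedged, then all models on $G$ with the same positive $P$ have the same $Q[\mathbf S]$.*

An *intervention* $e$ sets a subset of the $X_i$ to chosen values. Its effect is $\mu(e)=P(Y=1\mid do(e))$. A *sample* is one independent draw of $Y$ under an intervention that the learner chooses adaptively. We study two tasks, with $\varepsilon,\delta\in(0,1/2)$.

- **Estimation:** return $\hat\mu$ with $|\hat\mu(e)-\mu(e)|\le\varepsilon$ for all $(k+1)^{n-1}$ interventions.
- **Optimization:** return $\hat e$ with $\mu(\hat e)\ge\max_e\mu(e)-\varepsilon$.

Upper bounds hold with probability at least $1-\delta$. Lower bounds apply to every learner with a fixed sample budget that succeeds with probability at least $2/3$ in each model consistent with its prior knowledge. The notation $\tilde O$ hides factors polylogarithmic in the displayed bound, $k$ and $1/\delta$.

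## 3 The Proposed Approach

Unless stated otherwise, the learner knows a positive $P$ and a set $\mathcal G$ of candidate graphs that contains the true one. We discard candidates on which no model generates $P$.

### 3.1 Two direct methods

The first method tries every intervention, which takes exponentially many samples.

The second uses (1) to write $\mu(e)$ as a sum of products of district kernels. By Prop. 1, only the hedged kernels are unknown, and $\mu(e)$ is linear in their product. One can therefore run a linear regression. However, its dimension is exponential in the total size of the hedged districts.

We keep the linearity of the second method but apply it to one part of the graph at a time.

### 3.2 Blocks and width

Let $\mathbf D(e)$ consist of $Y$ and every variable with a directed path to $Y$ on which no variable, including the first, is set by $e$.

**Definition 2** (Block). The *blocks of $\mathbf D(e)$* are the strongly connected components of $G[\mathbf D(e)]$, where directed edges are traversed forwards and bidirected edges both ways. A *block of $G$* is a block of some $\mathbf D(e)$. It is *final* if it contains $Y$.

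**Definition 3** (Width). Let $\mathbf H(\mathbf B)$ be the union of the hedged districts of a block $\mathbf B$, and put

$$w(\mathbf B)=|\mathbf H(\mathbf B)\cup\mathrm{Pa}(\mathbf H(\mathbf B))|.$$

The width $w(G)$ is the maximum of $w(\mathbf B)$ over all blocks, and $w_Y(G)$ is the maximum over final blocks.

The blocks of $\mathbf D(e)$ are ordered acyclically. Hence one of them is a *source*, meaning that no edge enters it from the rest of $\mathbf D(e)$.

Write $(e,\mathbf b)$ for the assignment that extends $e$ by $\mathbf B=\mathbf b$. An assignment that gives $Y$ a value is *terminal*. For a terminal assignment, $\mu$ is defined to be that value, and drawing a sample returns it without any experiment.

**Lemma 2.** *Let $\mathbf B$ be a source block of $\mathbf D(e)$, and let $\mathbf H=\mathbf H(\mathbf B)$. Then*

$$\mu(e)=\sum_{\mathbf b}Q[\mathbf H](e,\mathbf b)\;Q[\mathbf B\setminus\mathbf H](e,\mathbf b)\;\mu(e,\mathbf b).\tag{2}$$

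Equation (2) lets us test a guess for $Q[\mathbf H]$ without observing $\mathbf B$. We simulate $\mathbf B$ from the guess, impose the simulated value, and check whether the mean response changes.

### 3.3 Bounding all causal effects by rules

We record hypotheses of the form (2) as rules.

**Definition 4** (Rule). A *rule* $r$ of size at most $\Delta$ has a compact parameter set $\Theta_r\subseteq[0,1]^{I}$ with $|I|\le\Delta$, and a set of interventions at which it *applies*. At each such $e$ it specifies:

- a nonempty set $\mathbf B$ of variables not set by $e$;
- a subset $\mathbf H\subseteq\mathbf B$ with at most $\Delta$ joint values;
- a conditional distribution $g(\mathbf b)$ of $\mathbf B\setminus\mathbf H$ given $\mathbf H$;
- a map $\mathbf b\mapsto i(\mathbf b)\in I$.

We require that $p_\theta(\mathbf b)=\theta_{i(\mathbf b)}\,g(\mathbf b)$ be a probability distribution for every $\theta\in\Theta_r$. The *residual* is

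$$\mathrm{res}(e,r,\theta)=\sum_{\mathbf b}p_\theta(\mathbf b)\,\mu(e,\mathbf b)-\mu(e).$$

The rule is *correct* if some $\theta_r^*\in\Theta_r$ has zero residual wherever the rule applies. A list of rules is *adequate* if a correct rule applies at every intervention.

We keep a set $C_r\subseteq\Theta_r$ of unrefuted parameters for each rule. Put $u=l=\mu$ on terminal assignments. Elsewhere, define recursively

$$u(e)=\max_{r,\theta}\sum_{\mathbf b}p_\theta(\mathbf b)\,u(e,\mathbf b),\qquad l(e)=\min_{r,\theta}\sum_{\mathbf b}p_\theta(\mathbf b)\,l(e,\mathbf b),\tag{3}$$

where $r$ ranges over the rules that apply at $e$, and $\theta\in C_r$.

A *probe from $e_0$* is generated by simulation alone. Choose $u$ or $l$ by a fair coin, and choose $t$ uniformly from $\{0,\dots,n-1\}$. Starting at $e=e_0$, repeat $t$ times: take the optimizer $(r,\theta)$ in (3), draw $\mathbf b\sim p_\theta$, and replace $e$ by $(e,\mathbf b)$. Return the assignment reached together with its optimizer. If a terminal assignment is reached, the probe is empty and has residual $0$.

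**Lemma 3.** *Suppose the list is adequate and $\theta_r^*\in C_r$ for every correct rule. Then $l\le\mu\le u$. If moreover $u(e_0)-l(e_0)>2\varepsilon$, a probe from $e_0$ satisfies $\mathbb E|\mathrm{res}|>\varepsilon/n$.*

### 3.4 Learning the rules by interventional data

By Lemma 3, a wide interval leads to a parameter that can be refuted. Alg. 1 refutes it with a linear constraint. The values of $M$ and $\eta$, and the search in Step 3, are specified in Appendix A.

> **Algorithm 1** Estimating all effects from the response
>
> 1. Set $C_r=\Theta_r$ for every rule.
> 2. Compute (3). If $u-l\le2\varepsilon$ everywhere, return $(u+l)/2$. Otherwise pick $e_0$ with a larger gap.
> 3. Draw probes from $e_0$ and estimate their residuals, to find $(e,r,\theta)$ with $|\mathrm{res}|\ge\varepsilon/(8n)$.
> 4. Set $\psi=0\in\mathbb R^I$. For each value $\mathbf h$ of $\mathbf H$, repeat $M$ times: complete $\mathbf h$ to $\mathbf b$ by drawing from $g$, draw a sample $y$ under $(e,\mathbf b)$, and add $y/M$ to $\psi_{i(\mathbf b)}$.
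> 5. Let $\bar y$ be the mean of $M$ samples under $e$. Remove from $C_r$ every $\theta'$ with $|\langle\theta',\psi\rangle-\bar y|>\eta$. Go to Step 2.

Step 4 measures the effects $\mu(e,\mathbf b)$ on the real system. It does not reuse earlier estimates, and this keeps errors from compounding across blocks.

**Theorem 4.** *Given an adequate list of $R$ rules of size at most $\Delta$, Alg. 1 solves estimation with $\tilde O(R\Delta^3n^2/\varepsilon^2)$ samples.*

## 4 Theoretical Results

We first give upper bounds, then a lower bound and the resulting dichotomy. We end with the roles of the candidate set and of the observational data.

**Theorem 5.** *Suppose $P$ is positive and known, and the true graph lies in the known set $\mathcal G$.*

1. *If $w(G)\le w$ for all $G\in\mathcal G$, estimation takes $\tilde O(|\mathcal G|\,n^{w+2}k^{3w}/\varepsilon^2)$ samples.*
2. *If $w_Y(G)\le w$ for all $G\in\mathcal G$, optimization takes $\tilde O(|\mathcal G|\,n^{w+1}k^{w}/\varepsilon^2)$ samples.*

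The lower bound counts the separate inputs that the learner can send to the hedged part of a block.

**Definition 5** (Inflow). An *input path* of a block $\mathbf B$ is a directed path whose first vertex is outside $\mathbf B$, whose last vertex is in $\mathbf H(\mathbf B)$, and whose other vertices are in $\mathbf B\setminus\mathbf H(\mathbf B)$. Let $\lambda(\mathbf B)$ be the largest number of input paths that are disjoint except possibly for their last vertices. Let $\lambda(G)$ and $\lambda_Y(G)$ be its maxima over all blocks and over final blocks.

**Theorem 6.** *Let $G$ be any causal graph, let $k\ge8^{n+2}$, and let $\varepsilon\le1/32$. If $\lambda=\lambda(G)\ge1$, there is a positive $P$ such that a learner who knows $G$ and $P$ needs at least*

$$\frac{1}{1728\,\varepsilon^2}\Big(\frac{k}{8^{n+1}}\Big)^{\lambda}$$

*samples for estimation. The same holds for optimization with $\lambda=\lambda_Y(G)$, if this is at least $1$.*

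The models used in the proof need not be faithful to $G$.

*Example.* Take a chain $X_0\to X_1\to\dots\to X_r\to Y$, and add $Z_i\to X_i$ and $Z_i\leftrightarrow X_i$ for $1\le i\le r$. The width is $3$, so estimation is polynomial.

Now add the single edge $X_0\leftrightarrow Y$. Once the $Z_i$ are set, the chain is one block with hedged districts $\{X_1\},\dots,\{X_r\}$. Thus $\lambda_Y\ge r$, and both tasks need order $k^r$ samples for large $k$. Yet districts and in-degrees still have size at most two, so a learner who observes everything remains polynomial [3].

**Definition 6** (Steerable graph). A *lever* is a variable whose only edge is one outgoing directed edge. A graph is *steerable* if every variable is a lever or has a lever as a parent.

Any graph becomes steerable when each variable receives a parent that selects its mechanism. This is the usual way to represent soft interventions. Positivity of $P$ then also covers the levers.

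**Theorem 7.** *Every steerable graph satisfies $w(G)\le2\lambda(G)$ and $w_Y(G)\le2\lambda_Y(G)$. Hence, for any family of steerable graphs, with the graph and a positive $P$ known:*

1. *estimation has sample complexity polynomial in $(n,k,1/\varepsilon)$ if and only if $w$ is bounded on the family;*
2. *optimization has sample complexity polynomial in $(n,k,1/\varepsilon)$ if and only if $w_Y$ is bounded on the family.*

One might hope to replace $|\mathcal G|$ in Thm. 5 by $\log|\mathcal G|$. This is impossible even inside one Markov equivalence class.

**Theorem 8.** *For every $r\ge3$, there are a positive distribution $P$ on $n=3r+2$ binary variables and a set $\mathcal G$ of $2^r$ graphs, each carrying a model that generates $P$, with the following properties.*

1. *The graphs are Markov equivalent, and $P$ is faithful to each. Each has in-degree at most two, exactly one bidirected edge, and width $0$.*
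2. *A learner who knows $P$ and $\mathcal G$ needs at least $2^{r-1}$ samples for optimization with $\varepsilon=1/10$, and hence for estimation with $\varepsilon=1/20$.*
3. *If all variables are observed, $O(\log r)$ draws under one intervention determine the graph, and hence all effects, with probability at least $2/3$.*

The same tools apply when there are no observational data.

**Proposition 9.** *Suppose that no observational data are available, and do not assume positivity.*

1. *If every block of the true graph satisfies $|\mathbf B\cup\mathrm{Pa}(\mathbf B)|\le m$, then estimation takes $\tilde O((2n)^{m+2}k^{3m}/\varepsilon^2)$ samples. The learner needs to know only $m$.*
2. *Let $G$ be any known graph in which $Y$ has a parent, and let $d$ be the maximum of $|\mathrm{Pa}(\mathbf B)\setminus\mathbf B|$ over final blocks. For $k\ge8^{n+2}$ and $\varepsilon\le1/32$, the sample complexity of optimization is $k^d/\varepsilon^2$, up to logarithmic factors and factors depending only on $n$.*

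*Remark.* In Thm. 8, the latent confounder lies behind the edge $X_0\to Y$ of the maximal ancestral graph. If that edge were pure, $P$ and the ancestral graph would be unchanged, and Prop. 9(1) would apply with $m=3$. So the purity of one edge can separate polynomial from exponential sample complexity.

## 5 Conclusion

When only the response is observed, blocks take over the role that districts play under full observation. We have given upper and lower bounds for every causal graph, and they characterize polynomial sample complexity on families of known steerable graphs.

Three questions remain open. Without levers, $\lambda$ can be much smaller than $w$, and we do not have a characterization. With levers and a known $P$, the exponent of $k$ is determined only within a factor of six for estimation and two for optimization. Finally, Alg. 1 takes exponential time, and it would be useful to know which graphs allow a fast implementation.

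## References

[1] T.-Z. Wang and Z.-H. Zhou. Actively identifying causal effects with latent variables given only response variable observable. *NeurIPS*, 2021.

[2] T.-Z. Wang, X.-Z. Wu, S.-J. Huang, and Z.-H. Zhou. Cost-effectively identifying causal effects when only response variable is observable. *ICML*, 2020.

[3] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

[4] J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

[5] Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*, 2006.

[6] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[7] S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

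[8] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *STOC*, 2006.

[9] D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *JMLR*, 10:1881–1911, 2009.

[10] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[11] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[12] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[13] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[14] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

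[15] S. Triantafillou and G. Cooper. Learning adjustment sets from observational and limited experimental data. *AAAI*, 2021.

[16] F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

[17] M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. arXiv:2411.04054, 2024.

[18] M. Shahverdikondori, J. Etesami, and N. Kiyavash. Graph learning is suboptimal in causal bandits. *AISTATS*, 2026.

[19] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

## Appendix A Proofs for the Results in Section 3

### A.1 Proof of Lemma 2

An unset parent of a member of $\mathbf D(e)$ lies in $\mathbf D(e)$. Since $\mathbf B$ is a source, all its outside parents are set. So under $e$, the value of $\mathbf B$ is a function of the exogenous variables touching $\mathbf B$. Its law is $Q[\mathbf B](e,\cdot)$, which factorizes by (1). This proves (2) if $Y\in\mathbf B$.

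Otherwise, on the event $\mathbf B=\mathbf b$, the response equals the value it would take under $(e,\mathbf b)$. That value is a function of the exogenous variables touching $\mathbf D(e)\setminus\mathbf B$. No bidirected edge joins two blocks of $\mathbf D(e)$, so this value is independent of the event. Summing over $\mathbf b$ gives (2). □

### A.2 Proof of Lemma 3

The inequalities $l\le\mu\le u$ follow by induction on the number of unassigned variables, using a correct rule and its $\theta_r^*$ in (3).

Follow the maximizers from $e_0$. This gives a random sequence $e_0,e_1,\dots$ that becomes terminal within $n$ steps, and the terminal value has expectation $u(e_0)$. The residual at step $t$ is $\mathbb E[\mu(e_{t+1})\mid e_t]-\mu(e_t)$. Hence the expected residuals sum to $u(e_0)-\mu(e_0)$. For the minimizers they sum to $l(e_0)-\mu(e_0)$. Therefore

$$\mathbb E|\mathrm{res}|\ge\frac{u(e_0)-l(e_0)}{2n}>\frac\varepsilon n.\qquad\square$$

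### A.3 Proof of Theorem 4

Put $\gamma=\varepsilon/n$, $d=\Delta+1$ and $J=\lceil\log_2(2/\gamma)\rceil$. Let $T$ be the least positive integer with

$$2^T>(1+256\,T^2d^2/\gamma^2)^d.\tag{4}$$

Then $T=O(d\log(d/\gamma))$. For a large absolute constant $c$, put

$$\eta=\frac{\gamma}{16\sqrt T},\qquad \Lambda=c\log\frac{R\Delta}{\gamma\delta},\qquad M=\Big\lceil \frac{c\Lambda}{\eta^2}\Big\rceil.$$

We abort if a step cannot be carried out or if $RT$ rounds have passed. Each estimate or search below fails with conditional probability at most $e^{-\Lambda}$, provided none has failed before. There are $O(RTJ\Lambda/\gamma)$ of them, so all succeed with probability at least $1-\delta$. We work on this event.

**The search in Step 3.** We have $|\mathrm{res}|\le1$ and $2^{-J}\le\gamma/2$. By Lemma 3,

$$\gamma<\mathbb E|\mathrm{res}|\le\frac\gamma2+\sum_{j=1}^J2^{1-j}\Pr(|\mathrm{res}|>2^{-j}).$$

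So some $j$ satisfies $\Pr(|\mathrm{res}|>2^{-j})\ge\gamma2^j/(4J)$.

For each $j\le J$, draw $\lceil4J\Lambda/(\gamma2^j)\rceil$ probes. Estimate each residual within $2^{-j}/4$, using $O(4^j\Lambda)$ samples under $e$ and under $(e,\mathbf b)$ with fresh $\mathbf b\sim p_\theta$. Accept a probe if its estimate has absolute value at least $\frac34 2^{-j}$.

Some probe is accepted, and every accepted probe has $|\mathrm{res}|\ge2^{-J-1}\ge\gamma/8$. The search costs $O(J\Lambda^2/\gamma^2)$ samples.

**The constraint in Steps 4 and 5.** Fix $\theta'\in\Theta_r$. The quantity $\langle\theta',\psi\rangle$ is a sum of independent variables in $[0,1/M]$. Its mean is $\sum_{\mathbf b}p_{\theta'}(\mathbf b)\mu(e,\mathbf b)\le1$, so its variance is at most $1/M$. Bernstein's inequality, applied to it and to $\bar y$, gives

$$|\langle\theta',\psi\rangle-\bar y-\mathrm{res}(e,r,\theta')|\le\eta.$$

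We use this for at most two parameters. If $r$ is correct, it shows that $\theta_r^*$ survives, so Lemma 3 remains applicable. For the probe's own $\theta$, it shows that $|\langle\theta,\psi\rangle-\bar y|\ge\gamma/8-\eta\ge\gamma/16$.

**The number of rounds.** Suppose one rule is updated $T$ times. For its $t$-th update, put $x_t=(\psi,\bar y)$ and $v_t=(\theta,-1)$, padded with zeros to lie in $\mathbb R^d$. Then $\|x_t\|\le d$ and $\|v_t\|^2\le d$. Moreover,

$$|\langle v_t,x_s\rangle|\le\eta\quad(s<t),\qquad|\langle v_t,x_t\rangle|\ge\gamma/16.$$

Let $\Sigma_t=(\eta^2/d)\,\mathrm{Id}+\sum_{s<t}x_sx_s^\top$. Then $v_t^\top\Sigma_tv_t\le t\eta^2\le(\gamma/16)^2$. By Cauchy–Schwarz, $x_t^\top\Sigma_t^{-1}x_t\ge1$, and so $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Bounding the determinant through the trace gives

$$2^T\le\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le(1+Td^2/\eta^2)^d,$$

which contradicts (4).

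Hence the algorithm returns in Step 2 after fewer than $RT$ updates, and Lemma 3 gives the required accuracy. Each round uses $O(J\Lambda^2/\gamma^2+\Delta M)=\tilde O(\Delta^2/\gamma^2)$ samples. Multiplying by $RT$ gives the bound. □

## Appendix B Proofs for the Results in Section 4

### B.1 Proof of Theorem 5

**Part 1.** For each $G\in\mathcal G$ and each $e$, fix a source block $\mathbf B$ of $\mathbf D(e)$ in $G$. Introduce one rule for each pair $(G,\mathbf H)$ that arises. It applies at $e$ when $\mathbf H(\mathbf B)=\mathbf H$, and its components are as follows.

- $I$ is the set of joint values of $\mathbf H\cup\mathrm{Pa}(\mathbf H)$, and $i(\mathbf b)$ is the restriction of $(e,\mathbf b)$ to these variables.
- $\Theta_r$ is the closure of the set of kernels $Q[\mathbf H]$ of models on $G$. For $\mathbf H=\emptyset$, it is $\{1\}$.
- $g(\mathbf b)=Q[\mathbf B\setminus\mathbf H](e,\mathbf b)$, which $G$ and $P$ determine by (1) and Prop. 1.

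To see that $p_\theta$ is a distribution, take the mechanisms of $\mathbf H$ from a model realizing $\theta$. Take those of $\mathbf B\setminus\mathbf H$ from an independent model that generates $P$. Then $p_\theta$ is the law of $\mathbf B$ in the combined acyclic system. This property passes to the closure.

By Lemma 2, the rules of the true graph are correct, so the list is adequate. It has $R\le2|\mathcal G|n^w$ rules of size at most $k^w$. Now apply Thm. 4.

**Part 2.** Among the optimal interventions, take one that sets the most variables. If its source block did not contain $Y$, (2) would give an optimal extension of it. So the source block contains $Y$, and it therefore equals $\mathbf D(e)$. Thus some optimal $e$ has $\mathbf D(e)$ equal to a single, final block.

For each pair $(G,\mathbf H)$, let $E$ be the set of interventions whose $\mathbf D(e)$ in $G$ is a single block with hedged part $\mathbf H$. If $G$ is the true graph, (2) gives $\mu(e)=\langle Q[\mathbf H],\varphi(e)\rangle$ on $E$, where

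$$\varphi(e)_x=\sum_{\mathbf b:\,i(\mathbf b)=x}g(\mathbf b)\,b_Y$$

is a known vector of dimension at most $\Delta=k^w$.

The Kiefer–Wolfowitz theorem [13] gives a distribution on $E$ whose matrix $\Sigma=\mathbb E[\varphi\varphi^\top]$ is invertible on the span of $\varphi(E)$ and satisfies $\varphi(e)^\top\Sigma^+\varphi(e)\le\Delta$ for all $e\in E$. Draw interventions $e_t$ from this distribution, with responses $y_t$. Estimate $\mu(e)$ by the average of $\varphi(e)^\top\Sigma^+\varphi(e_t)\,y_t$.

For the true graph these terms are unbiased. Their absolute values and second moments are at most $\Delta$. By Bernstein's inequality and a union bound over all interventions, $O(\Delta\varepsilon^{-2}(n\log k+\log\frac1\delta))$ samples per pair give uniform error at most $\varepsilon/4$.

Keep the empirically best intervention of each pair. There are at most $2|\mathcal G|n^w$ of these, and one is within $\varepsilon/2$ of optimal. Estimate each directly within $\varepsilon/4$ and return the best. □

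### B.2 A testing lemma

Both lower bounds use the following standard estimate.

**Lemma 10.** *Let $\mu_0$ and finitely many functions $\mu_s$ take values in $[0.24,0.76]$. Suppose that, for every $e$, the average of $(\mu_s(e)-\mu_0(e))^2$ over $s$ is at most $\beta$. Run a fixed learner for $N$ samples, and let $\mathrm{TV}_s$ be the total variation distance between its outputs under $\mu_0$ and under $\mu_s$. Then the average of $\mathrm{TV}_s$ is at most $\sqrt{3\beta N}$.*

*Proof.* On this range, $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))\le6(a-b)^2$. By the chain rule, with expectations taken under $\mu_0$, the average divergence between transcripts is at most $6\beta N$. Pinsker's and Jensen's inequalities complete the proof. □

### B.3 Proof of Theorem 6

Fix a block $\mathbf B$ of some $\mathbf D=\mathbf D(e)$ with $\lambda$ input paths as in Def. 5. For optimization, take $\mathbf B$ final. Put $\mathbf H=\mathbf H(\mathbf B)$.

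We build a null model $\mathcal M_0$ and one model $\mathcal M_s$ for each secret $s$. Each variable carries three kinds of information. *Keys* deliver the learner's guess of $s$ to $\mathbf H$. *Flags* hide $s$ from the observational distribution. *Locks* prevent the parts of $\mathbf B$ from being tested separately.

#### B.3.1 Construction

**Routing.** A *sink* is a member of $\mathbf B$ with no child in $\mathbf B$. If $Y\in\mathbf B$, it is the only sink, because every directed path in $\mathbf D$ from $\mathbf B$ to $Y$ stays in $\mathbf B$.

Fix a spanning tree of $G[\mathbf D]$ directed towards $Y$. Let $\Gamma$ consist of all directed edges of $G[\mathbf B]$ and the tree paths from the sinks to $Y$. Let $\mathbf W\supseteq\mathbf B$ be its vertex set. Because $\mathbf B$ is a strongly connected component, no member of $\mathbf W\setminus\mathbf B$ is a parent of $\mathbf B$. In particular, the input paths start outside $\mathbf W$.

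For $V\in\mathbf W$, let $\nu_V$ count the directed paths from $V$ to $Y$ in $\Gamma$. Then $1\le\nu_V\le2^n$, and $\nu_V=1$ for every sink.

**Values.** Choose a prime $q$ with $4^n<q<2\cdot4^n$, and put $\ell=\lfloor k/(2^nq)\rfloor$. Then $\ell\ge\max(32,\,k/8^{n+1})$.

Each $X_i$ computes a tuple consisting of a lock in $\mathbb F_q$, a key in $[\ell]$, and $n$ flag bits. Fix a surjection from the $k$ values onto the tuples. A variable outputs a uniformly random preimage of its tuple, and its children read only the tuple.

The secrets are the vectors $s\in[\ell]^\lambda$. Put $\rho=1/(4n^3)$. Each variable independently *glitches* with probability $\rho$. Coordinates not specified below are independent and uniform.

**Keys.** An interior vertex of an input path copies the key of its predecessor on that path. If it glitches, its key is uniform instead.

**Flags.** Assign one flag position to each hedged district $\mathbf S$ of $\mathbf B$, and take $\mathbf F$ as in Def. 1. Each member of $\mathbf F\setminus\mathbf S$ *points to* its successor on a shortest directed path to $\mathbf S$ in $G[\mathbf F]$. Each bidirected edge of $G[\mathbf F]$ carries a Bernoulli($\rho$) bit. These bits are independent across edges and across districts.

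For $V\in\mathbf F$, let $\chi_V$ be the sum modulo $2$ of the bits on its incident edges and the $\mathbf S$-flags of the variables pointing to it. A member of $\mathbf F\setminus\mathbf S$ outputs $\chi_V$ as its $\mathbf S$-flag. A member of $\mathbf S$ keeps $\chi_V$ private. Without intervention, each edge bit is counted twice, so

$$\sum_{V\in\mathbf S}\chi_V=0\pmod 2.\tag{5}$$

Since $\mathbf S$ is a district of $\mathbf D$, the set $\mathbf F$ has a member outside $\mathbf D$, and hence outside $\mathbf W$. Follow the pointers from that member. Let $U_{\mathbf S}$ be the last vertex outside $\mathbf W$ on this path, and let $V_{\mathbf S}\in\mathbf S$ be its end.

In $\mathcal M_s$, a variable $V\in\mathbf S$ is *satisfied* if both of the following hold:

- its private bit $\chi_V$ equals $1$ if $V=V_{\mathbf S}$, and equals $0$ otherwise;
- for each $j$ such that the $j$-th input path ends at $V$, the predecessor of $V$ on that path has key $s_j$.

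In $\mathcal M_0$, no member of $\mathbf H$ is ever satisfied.

**Locks.** For $V\in\mathbf W$, put

$$L_V=\sum_{U\to V\text{ in }\Gamma}L_U+I_V.$$

The *innovation* $I_V$ is a sum of pads and noise.

- Each bidirected edge $U\leftrightarrow V$ of $G[\mathbf B]$, with its ends in a fixed order, carries a uniform *pad* $\xi\in\mathbb F_q$. It contributes $\nu_V\xi$ to $I_U$ and $-\nu_U\xi$ to $I_V$.
- A variable is *noisy* if it glitches or is an unsatisfied member of $\mathbf H$. A noisy variable adds an independent uniform element of $\mathbb F_q$.

The response computes $L_Y$ privately. It equals $1$ with probability $\frac12+\kappa\,\mathbf 1\{L_Y=0\}$, where $\kappa=8\varepsilon\le\frac14$.

All these are models on $G$, and we place them on one probability space. Under any fixed intervention, the keys, flags and glitches are the same in every model. They are also independent of the pads and the noise values.

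#### B.3.2 All models have the same positive $P$

Consider the system without intervention. Condition on the keys, flags, edge bits and glitches. This fixes which variables are noisy.

The innovation vectors of distinct districts of $\mathbf B$, and the innovations outside $\mathbf B$, are then independent. Outside $\mathbf H$, their laws do not depend on the model.

Let $\mathbf S$ be a hedged district. It is c-connected and each $\nu_V$ is nonzero in $\mathbb F_q$. Hence its pads contribute a uniform vector on the hyperplane

$$\sum_{V\in\mathbf S}\nu_VI_V=0.$$

By (5), some member of $\mathbf S$ is unsatisfied. Its noise is uniform along a coordinate axis, and that axis does not lie in the hyperplane. So $(I_V)_{V\in\mathbf S}$ is uniform on $\mathbb F_q^{\mathbf S}$ in every model. The locks in $\mathbf W$ are a fixed function of the innovations, so $P$ is the same in all models.

For positivity, note that all variables glitch with positive probability. In that case all locks and keys are independent and uniform. For each $\mathbf S$, the sums of incident edge bits range over all even-weight vectors on $\mathbf F$, and therefore over all vectors on $\mathbf F\setminus\mathbf S$. The $\mathbf S$-flags on $\mathbf F\setminus\mathbf S$ are a triangular bijective image of these sums. So every flag pattern has positive probability. Both values of $Y$ are always possible.

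#### B.3.3 One intervention tests at most one secret on average

We claim that, for every intervention $e$,

$$\mu_s(e)-\mu_0(e)=\kappa(1-1/q)\,\pi_s(e),\qquad\pi_s(e)\ge0,\qquad\sum_s\pi_s(e)\le1.\tag{6}$$

Let $\nu_V^e$ count the paths from $V$ to $Y$ in $\Gamma$ that contain no set variable. Unrolling the lock equations gives

$$L_Y=\mathrm{const}(e)+\sum_{V\in\mathbf W}\nu^e_VI_V.$$

The pad of $U\leftrightarrow V$ has coefficient $\nu_U^e\nu_V-\nu_V^e\nu_U$. This integer has absolute value less than $q$, so it vanishes in $\mathbb F_q$ only if it is zero. There are three cases.

*(a) Some pad has a nonzero coefficient.* Then $L_Y$ is uniform in every model. Take $\pi_s(e)=0$.

*(b) $\nu_V^e=0$ for all $V\in\mathbf B$.* Then $L_Y$ involves no innovation from $\mathbf B$, so its law is the same in every model. Take $\pi_s(e)=0$.

*(c) Neither (a) nor (b) holds.* Let $\mathbf J=\{V\in\mathbf B:\nu_V^e=\nu_V\}$. This set has three properties.

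- It is nonempty. Some path in $\Gamma$ from $\mathbf B$ to $Y$ contains no set variable. This path passes through a sink, and that sink has $\nu^e=\nu=1$.
- It is closed under taking children in $\mathbf B$. If no path from $V$ contains a set variable, the same holds for its children.
- It is closed under bidirected edges in $\mathbf B$, because $\nu_U^e/\nu_U=\nu_V^e/\nu_V$ along each of them.

Since $\mathbf B$ is strongly connected, $\mathbf J=\mathbf B$. Hence no member of $\mathbf W$ is set, the constant is zero, and all pads cancel. So $L_Y=0$ if no member of $\mathbf W$ is noisy, and $L_Y$ is uniform otherwise. In $\mathcal M_0$ it is always uniform.

Let $\pi_s(e)$ be the probability that no member of $\mathbf W$ is noisy in $\mathcal M_s$. This event requires the keys delivered to $\mathbf H$ to equal $s$. These events are therefore disjoint for distinct secrets, which proves (6).

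#### B.3.4 Each secret is opened by some intervention

Let $e_s$ set every variable outside $\mathbf W$. It gives the first vertex of the $j$-th input path the key $s_j$. For each hedged district $\mathbf S$, it gives $U_{\mathbf S}$ the $\mathbf S$-flag $1$, and every other set variable the $\mathbf S$-flag $0$. This intervention falls under case (c).

With probability at least $1-\rho(n+n^3)\ge1/2$, nothing glitches and all edge bits are zero. The keys then arrive intact. The flag of $U_{\mathbf S}$ travels to $V_{\mathbf S}$ and to no other member of $\mathbf S$. So all of $\mathbf H$ is satisfied, and

$$\pi_s(e_s)\ge1/2.\tag{7}$$

#### B.3.5 Counting samples

By (6), Lemma 10 applies with $\beta=\kappa^2/\ell^\lambda$.

For estimation, (6), (7) and $q>8$ give $\mu_s(e_s)-\mu_0(e_s)>2\varepsilon$. No output is accurate in both $\mathcal M_0$ and $\mathcal M_s$, so $\mathrm{TV}_s\ge1/3$ for every $s$.

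For optimization, $Y\in\mathbf B$, so case (b) does not occur and $\mu_0$ is constant. An $\varepsilon$-optimal intervention in $\mathcal M_s$ must have $\pi_s\ge\frac12-\frac17>\frac13$. By (6), one intervention can achieve this for at most two secrets. The average success probability is thus at most $2/\ell^\lambda$ plus the average of $\mathrm{TV}_s$. So that average is again at least $1/3$.

In both cases, $3\kappa^2N/\ell^\lambda\ge1/9$. Hence $N\ge\ell^\lambda/(1728\,\varepsilon^2)$. □

### B.4 Proof of Theorem 7

Let $\mathbf B$ be a block of a steerable graph with $\mathbf H=\mathbf H(\mathbf B)\neq\emptyset$. A lever can only form a block by itself, and it is not hedged. So $\mathbf B$ contains no lever, and each member of $\mathbf B$ has its own lever outside $\mathbf B$.

For each $V\in\mathrm{Pa}(\mathbf H)\setminus\mathbf H$, take an edge from $V$ into $\mathbf H$. If $V\in\mathbf B$, prepend the lever of $V$. These input paths are disjoint except for their last vertices. Therefore

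$$\lambda(\mathbf B)\ge|\mathrm{Pa}(\mathbf H)\setminus\mathbf H|\ge|\mathbf H|,$$

where the second inequality counts the levers of $\mathbf H$. It follows that $w(\mathbf B)\le2\lambda(\mathbf B)$.

If the relevant width is bounded on the family, Thm. 5 gives a polynomial bound. Suppose it is unbounded, and consider any polynomial. Choose a graph whose inflow exceeds the degree of that polynomial, fix $\varepsilon=1/32$, and let $k\to\infty$. The bound of Thm. 6 eventually exceeds the polynomial. □

### B.5 Proof of Theorem 8

**The graphs.** The variables are $X_0$, $Y$, and $A_i,A_i',X_i$ for $1\le i\le r$. Every graph has the edges

$$X_{i-1}\to A_i\to X_i,\qquad X_{i-1}\to A_i'\to X_i,\qquad X_r\to Y,\qquad X_0\leftrightarrow Y.$$

In $G_\sigma$, for $\sigma\in\{0,1\}^r$, the bit $\sigma_i$ chooses between $A_i\to A_i'$ and $A_i'\to A_i$. We call the tail of this edge the *first* variable of the pair, and its head the *second*.

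Let $M_\sigma$ be the DAG obtained by replacing $X_0\leftrightarrow Y$ with $X_0\to Y$. The replacement changes no collider and no ancestral relation, so $M_\sigma$ has the same separations as $G_\sigma$. All $M_\sigma$ have the same skeleton, and their only unshielded collider is at $Y$. Hence the graphs are Markov equivalent.

The only c-connected set with more than one member is $\{X_0,Y\}$, and it contains no directed edge of $G_\sigma$. So no set is hedged, and the width is $0$.

**Ideal models.** Let $U$ be a fair latent bit and put $X_0=U$. The first variable of pair $i$ is a fair bit, and the second is its XOR with $X_{i-1}$. Put $X_i=\mathrm{NAND}(A_i,A_i')$. Let $Y=1$ with probability $3/4$ if $X_r=U$, and with probability $1/4$ otherwise.

Under an intervention, stage $i$ is a binary channel from $X_{i-1}$ to $X_i$. Let $c_i$ be its probability of output $1$ on input $1$, minus its probability of output $1$ on input $0$. Direct inspection gives the following values.

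| Intervention on $A_i,A_i',X_i$ | $c_i$ |
|---|---|
| none is set | $1/2$ |
| only the first variable is set, to $1$ | $1$ |
| any other | $0$ |

These differences multiply when channels are composed. Put $c=\prod_ic_i$ if $X_0$ is not set, and $c=0$ otherwise. Then $\Pr(X_r=U)=(1+c)/2$, so the ideal effect is $\frac12+\frac c4$.

Fix $e$ and let $\sigma$ be uniform. Each $c_i$ depends only on $\sigma_i$ and has $\mathbb Ec_i^2\le1/2$. Hence $\mathbb Ec^2\le2^{-r}$.

**Positivity and faithfulness.** For a DAG on finite state spaces, the conditional probability tables that give an unfaithful distribution have Lebesgue measure zero [14]. Fix one $M_\sigma$. Choose positive faithful tables close to the ideal ones, with $X_0$ in place of $U$, and let $P$ be the resulting distribution. It is Markov and faithful to every $M_\sigma$.

On each $G_\sigma$, let $U$ have the law of $X_0$ and put $X_0=U$. Use the tables of $P$ along $M_\sigma$ for the other variables, with $Y$ reading $U$ in place of $X_0$. This model generates $P$.

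Reversing a pair is continuous at the ideal tables, since both members are fair given $X_{i-1}$. So all these models converge to the ideal ones as the perturbation vanishes. Choose the perturbation so small that every table entry is within $1/10$ of its ideal value and

$$\Big|\mu_\sigma(e)-\frac12-\frac c4\Big|\le\frac{2^{-r}}{100}\qquad\text{for all }\sigma\text{ and }e.$$

This proves part 1.

**Response-only samples.** Apply Lemma 10 with $\mu_0\equiv1/2$. Using $(a+b)^2\le2a^2+2b^2$, we may take $\beta=2^{-r}/7$.

Either $c=1$ or $c\le1/2$, and $c=1$ is attainable. So a $1/10$-optimal intervention must have $c=1$. A given intervention has $c=1$ for at most one $\sigma$. Success therefore requires

$$\frac23\le2^{-r}+\sqrt{\frac{3N\,2^{-r}}7}.$$

For $r\ge3$, this gives $N\ge2^{r-1}$ and proves part 2.

**Fully observed samples.** Set all $X_i$ and all $A_i$ to $1$. Then $A_i'=1$ with probability at most $1/10$ if $A_i$ is first, and with probability at least $2/5$ otherwise. By Hoeffding's inequality and a union bound, $O(\log r)$ draws recover $\sigma$. Since the width is $0$, Lemma 2 and Prop. 1 then determine all effects. □

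### B.6 Proof of Proposition 9

**Part 1.** Introduce a rule for each pair of disjoint sets $(\mathbf A,\mathbf B)$ with $\mathbf B\ne\emptyset$ and $|\mathbf A\cup\mathbf B|\le m$. It applies when all of $\mathbf A$ and none of $\mathbf B$ is set. Take $\mathbf H=\mathbf B$ and $g=1$, and let $\Theta_r$ contain all conditional distributions of $\mathbf B$ given $\mathbf A$. There are at most $(2n)^m$ rules, each of size at most $k^m$.

Order the blocks of $\mathbf D(\emptyset)$ topologically. Given $e$, let $\mathbf B^*$ be the first of them with an unset member. Let $\mathbf B$ be its unset part, and put $\mathbf A=(\mathbf B^*\cup\mathrm{Pa}(\mathbf B^*))\setminus\mathbf B$. The rule $(\mathbf A,\mathbf B)$ applies at $e$.

Wherever this rule applies, the outside parents of $\mathbf B$ are set. Moreover, no bidirected edge joins $\mathbf B$ to an unset member of $\mathbf D(\emptyset)\setminus\mathbf B$. The proof of Lemma 2 therefore shows that the rule is correct, with parameter $Q[\mathbf B]$. So the list is adequate, and Thm. 4 applies.

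**Part 2.** By Appendix B.1, some optimal $e$ has $\mathbf D(e)$ equal to a final block $\mathbf B$. Its effect depends only on the values given to $\mathrm{Pa}(\mathbf B)\setminus\mathbf B$. It suffices to estimate these effects directly, and there are at most $2^nk^d$ of them.

For the lower bound, use Appendix B.3 on a final block attaining $d$. Take $\mathbf H=\mathbf B$ and omit the flag conditions. As input paths, use one edge into $\mathbf B$ from each outside parent. The arguments of B.3.3–B.3.5 are unchanged. The argument of B.3.2 is not needed, because the learner does not see $P$. □

## Appendix C Related Work

**Response-only identification.** Wang et al. [2] and Wang and Zhou [1] match interventional data on the response against candidate adjustment formulas. Triantafillou and Cooper [15] use limited experimental data to score adjustment sets. These methods seek an identifying formula for a given treatment. Our bounds cover all joint interventions, including those for which no such formula exists.

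**Fully observed interventions.** Acharya et al. [3] learn all interventional distributions on a known graph with bounded in-degree and bounded districts. The causal bandit methods of [16, 17] also use observations of variables other than the reward. Shahverdikondori et al. [18] give regret bounds for unknown graphs without latent confounders. Thms. 6 and 8 show that bounded in-degree and districts no longer suffice when only the response is observed.

**Where to intervene.** Final blocks are the minimal confounded territories of Lee and Bareinboim [7], and the reduction of optimization to their outside parents is due to them. Prop. 9(2) adds that, without observational data, treating the remaining interventions as unrelated arms gives the optimal exponent of $k$ on every graph in which $Y$ has a parent.

**Value injection.** Angluin et al. [8, 9] learn circuits by fixing wires and reading one output. The idea of comparing a free wire with an injected value comes from this work. For probabilistic circuits, [9] gives a polynomial-time value-injection algorithm in the Boolean case with constant fan-in and logarithmic depth. Its gates have independent noise, so every block there is a single variable.

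**Techniques.** The telescoping residuals and the determinant argument in Appendix A follow the analysis of optimistic exploration [10, 11, 12]. The search over scales is Levin's strategy, as described in [19]. The flags in Appendix B.3 adapt the parity construction for hedges of Shpitser and Pearl [6], and the pads are one-time pads. To our knowledge, the weighting of pads by path counts, which locks an entire block, is new, as are the resulting dichotomy and the separation in Thm. 8.
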